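# Price-Driven Characteristics and the Inverse Cubic Law in a Hierarchical Group Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hierarchical Group Factor Model (HGFM) treats its characteristics as fixed, although market equity and book-to-market move with the returns it generates. We let the characteristics be smooth bounded functions of log prices, and study $T$ observations on a fixed set of assets over a fixed span, with Gaussian errors. Prices can then carry the simultaneous system to a singularity. On the event that the limiting price path meets the singular set, and only at regular points, we derive the tail of the standardized returns of an exposed portfolio, with explicit constants. At thresholds $T^\beta$, the exponent is three for $0<\beta<1/4$ and one for $1/4<\beta<1/2$, whatever the coefficients, ranks and groups. The largest return is of order $1/\log T$ and has a mixed Fréchet limit. The event has positive probability for an open set of coefficients. With analytic characteristics and first-order identification, a local quasi-maximum likelihood estimator remains asymptotically normal after studentization.

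## 1 Introduction

What does a factor model with characteristic-driven weights imply when its own returns move the characteristics? Zhang, Wu, Pu, Lan and Feng (2026) propose the HGFM
$$
Y_{s,t}=\mathbf B_s\mathbf C_g\mathbf Z_{t-1}Y_t+\mathbf U_s\mathbf C_{l,s}\mathbf Z_{s,t-1}Y_{s,t}+\varepsilon_{s,t},\qquad s=1,\dots,S, \tag{1}
$$
whose global and local factors are portfolios of contemporaneous returns. Their theory fixes the characteristics $\mathbf Z_{t-1}$ in advance and assumes that the system stays uniformly invertible. Yet two of the three characteristics in their application, market equity and book-to-market, are functions of prices. Once prices accumulate returns, invertibility becomes a property of the random path.

We add this accounting identity to (1) and introduce no other source of randomness. The resulting model generates the inverse cubic law of stock returns documented by Gopikrishnan et al. (1998), from Gaussian errors and without tuning a parameter.

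An informal argument explains the exponent. Let $g$ be the determinant of the system. Near $g=0$, one period moves both prices and $g$ by about $T^{-1/2}/|g|$. The process $g$ accumulates similar quadratic variation at all nearby levels, so the fraction of dates with $|g|\le r$ is of order $r^3$. This argument fails at $r\approx T^{-1/4}$, where a step is as long as the distance to the singularity. Steps that start closer are long jumps, and the main work of the paper is to quantify them. They alter the constant in the cubic law and create a second, heavier tail.

Our analysis differs from that of Zhang et al. in three respects. The characteristics are random and depend on past errors. No stability condition is imposed. Finally, the number of assets and the calendar span are fixed, whereas they let both panel dimensions grow.

**Related literature.** The first related strand explains power laws in returns. In random-coefficient autoregressions the exponent depends on the parameters (Kesten, 1973). Gabaix et al. (2003) obtain the exponent three from Zipf-distributed investor sizes, and Sato, Fujiwara and Kanazawa (2026) obtain it from power-law order sizes. Our inputs contain no power law.

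The second strand studies vanishing denominators. Frey and Stremme (1997) derive a volatility multiplier from hedging feedback. Caginalp and Caginalp (2018) obtain exponent one from a ratio of Gaussian variables. Patzelt and Pawelzik (2013) obtain exponent two from the time a bidding process spends near a boundary. That a diffusion spends little time where its variance is large is classical, and is used by Conley et al. (1997). We know of no earlier derivation of the cubic law from a singular simultaneous system, or of the crossover and extreme-value laws below.

The third strand concerns discrete approximations of diffusions. Our use of a discrete Tanaka formula follows the literature on local-time approximation (Jacod, 1998). Iksanov and Pilipenko (2016) study random walks with prescribed jumps from a fixed set. Ankirchner et al. (2020) show that Euler-type schemes started at a pole of a scalar diffusion coefficient fail to converge. Our recursion is a multivariate Gaussian Euler scheme started away from its poles. Its long jumps vanish, but only at the rate $1/\log T$.

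The article proceeds as follows. Section 2 presents the model, its singular set and the estimator. Section 3 states the main results, and Section 4 concludes. All proofs are in the supplementary material.

## 2 The Model and Methodology

### 2.1 HGFM with Price-Driven Characteristics

Let $X_t\in\mathbb R^N$ collect log market equities, let $Y_t$ collect log returns, and set $\mathbf Z_{t-1}=\mathbf Z(X_{t-1})\in\mathbb R^{K\times N}$. With $\mathbf A_g=\mathbf B\mathbf C_g$ and $\mathbf A_{l,s}=\mathbf U_s\mathbf C_{l,s}$, where $\mathbf B$ stacks the $\mathbf B_s$, define
$$
\mathbf S(x)=\mathbf I_N-\mathbf A_g\mathbf Z(x)-\operatorname{bdiag}\{\mathbf A_{l,s}\mathbf Z_s(x)\}_{s=1}^S,\qquad g(x)=\det\mathbf S(x).
$$
The model is
$$
\mathbf S(X_{t-1})Y_t=\varepsilon_t,\qquad X_t=X_{t-1}+Y_t,\qquad X_0=x_0,\qquad t=1,\dots,T. \tag{2}
$$
We study the return $R_t=w(X_{t-1})^\top Y_t$ on a portfolio $w$. This covers individual stocks and each global or local factor.

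**Condition 1.** The functions $\mathbf Z$ and $w$ are bounded and have bounded derivatives of all orders. Moreover, $g(x_0)\ne0$ and $\{g=0\}$ has Lebesgue measure zero.

**Condition 2.** The errors are i.i.d. $\mathcal N(0,\boldsymbol\Phi/T)$, with $\boldsymbol\Phi$ diagonal and positive definite. All other model quantities, including $N$, are fixed as $T\to\infty$.

Condition 1 allows smoothed ranks of size and book-to-market, with book values held constant over the span. It makes (2) well defined almost surely. Condition 2 describes increasingly frequent sampling.

### 2.2 The Singular Set

Write adj for the adjugate, and define
$$
\mathbf J=\operatorname{adj}(\mathbf S)\boldsymbol\Phi^{1/2},\qquad v=\|\mathbf J^\top\nabla g\|,\qquad \alpha=\|\mathbf J^\top w\|.
$$
A point with $g=0$ is *singular*, and it is *regular* if also $v>0$. At a regular point, $\mathbf S$ has a single null direction, which is transversal to the singular set. The portfolio is *exposed* there if $\alpha>0$, that is, if $w$ is not orthogonal to the null direction.

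For an $N$-dimensional Brownian motion $W$, let
$$
d\mathcal X_u=\mathbf J(\mathcal X_u)\,dW_u,\quad \mathcal X_0=x_0,\qquad \Gamma(u)=\int_0^ug(\mathcal X_r)^2dr,\qquad u^*=\inf\{u:\Gamma(u)\ge1\}.
$$
Thus $\mathcal X$ is the limiting price path on a volatility clock, and $u^*$ is the end of the sample. Let $L$ be the local time of $g(\mathcal X)$ at zero.

We construct every sample from the same $W$. Starting from $u_0=0$, put
$$
h_t=\frac{T^{-1/2}}{|g(X_t)|},\quad u_{t+1}=u_t+h_t^2,\quad e_{t+1}=\frac{W_{u_{t+1}}-W_{u_t}}{h_t},\quad \varepsilon_{t+1}=\frac{\operatorname{sgn}g(X_t)}{\sqrt T}\boldsymbol\Phi^{1/2}e_{t+1}.
$$
Condition 2 holds by the strong Markov property, and $Y_{t+1}=h_t\mathbf J(X_t)e_{t+1}$.

Let $\mathcal E$ be the event that $u^*<\infty$ and every singular point visited by $\mathcal X$ on $[0,u^*]$ is regular. Let $\mathcal H\subset\mathcal E$ be the event that a singular point is visited before $u^*$. On $\mathcal E$, define
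$$
\mathcal C_3=\frac43\sqrt{\frac2\pi}\int_0^{u^*}\frac{\alpha^3}{v^2}(\mathcal X_u)\,dL_u,\qquad \mathcal C_1=4\int_0^{u^*}\frac{\alpha}{v}(\mathcal X_u)\,dL_u .
$$
These two constants are positive on the same event, and both vanish outside $\mathcal H$.

**Proposition 1.** *Suppose that Condition 1 holds.*

*(a) Almost surely on $\mathcal H$, $L_{u^*}>0$, and $\mathcal C_3>0$ if $\alpha>0$ at the first singular point visited.*

*(b) If the component of $\{g\neq0\}$ containing $x_0$ has a regular boundary point, then $\Pr(\mathcal H)>0$. If $\alpha>0$ at that point, then $\Pr(\mathcal H,\mathcal C_3>0)>0$.*

*(c) If $\inf_x\{|g(x)|+v(x)\}>0$, then $\Pr(\mathcal E)=1$.*

The next proposition gives a threshold for a concrete family with any number of groups and factors. Let the first characteristic be $z_i(x)=\tanh(x_i-m_i)$ for constants $m_i$, and let the others be constant. Suppose that the first characteristic enters only the global factors. Then $\mathbf S(x)=\mathbf S_0-\mathbf A_{g,\cdot1}z(x)^\top$ for a constant matrix $\mathbf S_0$.

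**Proposition 2.** *In this family, suppose that $\mathbf S_0$ and $\mathbf S(x_0)$ are nonsingular, and put $b=\mathbf S_0^{-1}\mathbf A_{g,\cdot1}$.*

*(a) If $\|b\|_1<1$, then $\mathbf S(x)^{-1}$ is uniformly bounded.*

*(b) If $\|b\|_1>1$ and no signed sum $\sum_i\pm b_i$ equals one, then $\Pr(\mathcal E)=1$ and $\Pr(\mathcal H)>0$. For every stock with $b_i\ne0$, $\mathcal C_3>0$ almost surely on $\mathcal H$. These conclusions persist under small perturbations of all global and local coefficients.*

### 2.3 Quasi-maximum Likelihood Estimator

Let $\theta\in\mathbb R^p$ be smooth local coordinates for $(\mathbf A_g,\{\mathbf A_{l,s}\},\boldsymbol\Phi)$ around the true value $\theta^0$. Any rank restrictions are built into these coordinates. With $\mathbf P(\theta,x)=\boldsymbol\Phi^{-1/2}\mathbf S(x)$, the criterion of Zhang et al., which follows Lee (2004), is equivalent to
$$
\mathcal L_T(\theta)=\sum_{t=1}^T\Big\{\log|\det\mathbf P(\theta,X_{t-1})|-\frac T2\|\mathbf P(\theta,X_{t-1})Y_t\|^2\Big\}.
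$$

## 3 Theoretical Results

### 3.1 Tail Behavior

Let $n_T(q)=\#\{t\le T:\sqrt T|R_t|>q\}$ count the standardized returns beyond a deterministic threshold $q=q_T$.

**Theorem 1.** *Under Conditions 1 and 2, the following limits hold in probability on $\mathcal E$.*

*(a) If $q\to\infty$ and $\log q/\log T\to\beta<1/4$, then*
$$
\frac{q^3}{T}\,n_T(q)\to(1-4\beta)\,\mathcal C_3 .
$$

*(b) If $q\ge T^{1/4}\log^2T$ and $q=o(\sqrt T/\log T)$, then*
$$
\frac{q\log T}{\sqrt T}\,n_T(q)\to\mathcal C_1 .
$$

Applying Theorem 1 at $q$ and $2q$ gives the exponent observed in a single sample.

**Corollary 1.** *On $\mathcal E\cap\{\mathcal C_3>0\}$, $\log_2\{n_T(q)/n_T(2q)\}$ converges in probability to $3$ in case (a) and to $1$ in case (b).*

The coefficients, ranks and groups affect only the constants. The factor $1-4\beta$ arises because a fraction $4\beta$ of the local time at distance $T^{-\beta}$ from the singular set comes from jumps that pass over that level.

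**Remark 1 (Role of feedback).** Suppose instead that $X_{t-1}$ is independent of the errors, that $g(X_{t-1})$ has a density bounded above and below near zero, and that $\alpha$ is bounded below there. Conditioning on $X_{t-1}$ gives $\Pr(\sqrt T|R_t|>q)\asymp q^{-1}$. The exponent three therefore comes from the feedback in (2).

### 3.2 Extreme Returns

If $\mathbf S^{-1}$ is bounded, the largest return is $O_p(\sqrt{\log T/T})$. On $\mathcal H$, an exposed portfolio has far larger extremes.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold.*

*(a) For every $y>0$,*
$$
\Pr\Big(\mathcal E,\ \log T\max_{t\le T}|R_t|\le y\Big)\to\mathrm E\big\{1_{\mathcal E}\exp(-\mathcal C_1/y)\big\}.
$$

*(b) On $\mathcal H$, the quantity $T^{-1/2}\log T\max_{t<T}\|\mathbf S(X_t)^{-1}\|$ and its reciprocal are bounded in probability.*

Part (b) shows that the stability bound in Condition 3 of Zhang et al. fails on $\mathcal H$, and gives the exact rate of failure.

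### 3.3 Asymptotic Normality

**Condition 3.** The function $\mathbf Z$ is real analytic. There is no $\eta\neq0$ for which the directional derivative $\partial_\eta(\mathbf P^\top\mathbf P)(\theta^0,x)$ vanishes for all $x$.

Condition 3 is a first-order identification requirement. It holds, for example, when $S\ge2$ and the only characteristic is $z_i=\tanh(x_i-m_i)$. Then $\mathbf P^\top\mathbf P$ is a polynomial in $z$ with constant term $\boldsymbol\Phi^{-1}$. The coefficient of $z_i$ is $-\boldsymbol\Phi^{-1}c_s\iota_i^\top-\iota_ic_s^\top\boldsymbol\Phi^{-1}$, where $s$ is the group of asset $i$, $\iota_i$ is a canonical vector, and $c_s$ is $\mathbf A_g$ with $\mathbf A_{l,s}$ added to block $s$. All parameters are smooth functions of these terms.

Put $\boldsymbol\Lambda_j=\partial_{\theta_j}\mathbf P(\theta^0,\cdot)\,\mathbf J$ and
$$
\mathcal I_{jk}=\int_0^{u^*}\operatorname{tr}(\boldsymbol\Lambda_j\boldsymbol\Lambda_k+\boldsymbol\Lambda_j\boldsymbol\Lambda_k^\top)(\mathcal X_u)\,du .
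$$

**Theorem 3.** *Suppose that Conditions 1–3 hold and $\Pr(\mathcal E)>0$. Conditionally on $\mathcal E$, the matrix $\mathcal I$ is almost surely positive definite. With probability tending to one, $\mathcal L_T$ has a local maximizer $\hat\theta$ for which $\hat{\mathcal I}=-T^{-1}\nabla^2\mathcal L_T(\hat\theta)\to\mathcal I$ in probability and*
$$
\sqrt T\,\hat{\mathcal I}^{1/2}(\hat\theta-\theta^0)\xrightarrow{d}\mathcal N(0,\mathbf I_p).
$$

Conventional standard errors thus remain valid for this local solution. The margin is narrow: the scale of the largest score contribution vanishes only because of the factor $\log T$ in Theorem 2(b).

## 4 Conclusion

When prices move its characteristics, the HGFM can reach a singularity. If it does so only at regular points, exposed portfolios have a cubic tail followed by a tail of exponent one, while local likelihood inference survives.

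Our results require fixed $N$ and Gaussian errors. They do not cover thresholds near $T^{1/4}$ or paths through irregular singular points, and they do not show that this mechanism operates in observed markets. These are natural directions for further work.

## Supplementary Material

### S1 Notation and Auxiliary Lemmas

Fix $0<\kappa<|g(x_0)|/3$. Let $\zeta=\inf\{u:(|g|+v)(\mathcal X_u)\le3\kappa\}$ and $\bar u=u^*\wedge\zeta$. The events $\mathcal E_\kappa=\{\zeta>u^*\}$ increase to $\mathcal E$ as $\kappa\downarrow0$, so it suffices to prove the theorems on each $\mathcal E_\kappa$. Constants $c,C$ may depend on $\kappa$, and $T$ is always large. We continue the recursion to date $T+1$.

Put
$$
\ell=T^{-1/4},\qquad\lambda=\log(1/\ell),\qquad\delta=\lambda^{-3/4},\qquad\Omega_t=\{\|e_t\|\le\lambda^{2/3}\},
$$
with $e_0=0$. With probability tending to one, $\Omega_t$ holds for all $t\le T+1$. Write $G_t,v_t,\alpha_t$ for $g,v,\alpha$ at $X_t$. Then $h_t=\ell^2/|G_t|$, and we set $\sigma_t=h_tv_t$.

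Let $\tau$ be the first $t$ at which one of the following occurs: $t=T$, $u_t\ge\zeta$, $|G_t|+v_t<2\kappa$, $h_t>\delta$, or $\Omega_t$ fails. Write $\sum'$ for the sum over $0\le t<\tau$, and $\mathrm E_t$ for expectation given $\mathcal F_t=\mathcal F^W_{u_t}$. For $t<\tau$, $|G_t|\le\kappa$ implies $v_t\ge\kappa$. Negative powers of $v$ are read as powers of $v\vee\kappa$.

Throughout, $\omega$ is a bounded Lipschitz function and $L[\omega]=\int_0^{\bar u}\omega(\mathcal X_u)dL_u$.

Taylor's formula gives, for a standard normal $\xi_{t+1}$ independent of $\mathcal F_t$,
$$
\Delta_t:=G_{t+1}-G_t=\sigma_t\xi_{t+1}+O(h_t^2\|e_{t+1}\|^2),\qquad|\Delta_t|\le Ch_t\|e_{t+1}\|. \tag{S1}
$$
For a standard normal $\xi$ with density $\varphi$, let $\mu=\mathrm E|\xi|$, $\Psi(z)=\Pr(|\xi|>z)$ and $\psi(z)=\mathrm E|z+\xi|-|z|$. The function $\psi$ is even and Lipschitz, with $0<\psi\le2\varphi$, $\psi(0)=\mu$ and $\int\psi=1$. Define
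$$
k_t(a)=\mathrm E_t|G_t-a+\sigma_t\xi_{t+1}|-|G_t-a|=\sigma_t\psi\{(a-G_t)/\sigma_t\}.
$$

**Lemma 1.** *The following bounds hold.*

*(a) $\mathrm E\sum'h_t^2\le C$.*

*(b) $\sup_a\mathrm E\sum'k_t(a)\le C$.*

*(c) $\mathrm E\sum'\min(h_t^2,rh_t)1\{|G_t|\le r\}\le Cr$ for $r\le\kappa$.*

*(d) $\mathrm E\sum'1\{|G_t|\le r\}\le CTr^3$ for $r\ge\ell$.*

*Proof.* By (S1), $\mathrm E_t(G_{t+1}^2-G_t^2)\ge h_t^2(v_t^2-C|G_t|-Ch_t)$. This is at least $\kappa^2h_t^2/2$ when $|G_t|$ is below a small constant, and otherwise $h_t^2\le C/T$. It is therefore always at least $\kappa^2h_t^2/2-C/T$. Summing proves (a), because $g$ is bounded.

Next, $k_t(a)\le\mathrm E_t|G_{t+1}-a|-|G_t-a|+Ch_t^2$, and summing proves (b).

If $|G_t|\le r\le\kappa$, then $\int_{-2r}^{2r}k_t(a)da\ge c\min(h_t^2,rh_t)$, so (b) implies (c). If also $r\ge\ell$, this minimum is at least $\ell^4/r^2$. This proves (d), which is trivial for $r>\kappa$. ∎

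The next lemma describes landings near the singular set. Put
$$
y_*=\ell\lambda^{-1/3},\qquad h_*=\ell^2/y_*,\qquad d_t=\sigma_t^{-1}\varphi(G_t/\sigma_t)1\{|G_t|\le\ell\lambda^{1/12}\}.
$$

**Lemma 2.** *For $t<\tau$, the measure $\Pr(G_{t+1}\in dy,\Omega_{t+1}\mid\mathcal F_t)$ has a density $p_t\le C\lambda^{1/2}/\ell$ on $[-y_*,y_*]$. Uniformly on that interval,*
$$
|p_t(y)-d_t|\le o(1)d_t+\rho_t,\qquad\text{where }\ \mathrm E{\textstyle\sum'}\rho_t=o\{1/(\ell^2\lambda)\}.
$$

*Proof.* If $|G_t|>\ell\lambda^{1/2}$, then $|\Delta_t|\le|G_t|/2$ on $\Omega_{t+1}$, so $p_t=d_t=0$.

Otherwise $v_t\ge\kappa$. Decompose $e_{t+1}$ into its coordinate $\xi_{t+1}$ along $(\mathbf J^\top\nabla g)(X_t)$ and an independent orthogonal part $e^\perp$. On $\Omega_{t+1}$, we have $\partial G_{t+1}/\partial\xi_{t+1}=\sigma_t\{1+O(\delta\lambda^{2/3})\}=\sigma_t\{1+o(1)\}$. Given $e^\perp$, the equation $G_{t+1}=y$ thus has at most one root $\xi^*$ compatible with $\Omega_{t+1}$. A change of variables gives
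$$
p_t(y)=\frac{1+o(1)}{\sigma_t}\,\mathrm E_t\{\varphi(\xi^*);\ \xi^*\text{ exists}\},\qquad\xi^*=\frac{y-G_t}{\sigma_t}+O(h_t\lambda^{4/3}).
$$
In particular, $p_t\le C/h_t\le C\lambda^{1/2}/\ell$. There are three cases.

(i) If $h_t>\lambda^{-2}$, both $p_t$ and $d_t$ are at most $\rho_t=C\lambda^6h_t^2$. Lemma 1(a) bounds the sum.

(ii) Suppose that $h_t\le\lambda^{-2}$ and $|G_t|\le\ell\lambda^{1/12}$. Then $|G_t|/\sigma_t\le C\lambda^{1/6}$ and $|y|/\sigma_t\le C\lambda^{-1/4}$. By the intermediate value theorem, the root exists whenever $\|e^\perp\|\le\lambda^{2/3}/2$. Moreover, $\varphi(\xi^*)=\varphi(G_t/\sigma_t)\{1+O(\lambda^{-1/12})\}$. We take $\rho_t=0$.

(iii) If $\ell\lambda^{1/12}<|G_t|\le\ell\lambda^{1/2}$, then $d_t=0$ and $|\xi^*|\ge c\lambda^{1/6}$. We take $\rho_t=C\ell^{-1}\lambda^{1/2}\exp(-c\lambda^{1/3})$. By Lemma 1(d), the expected number of such dates is at most $C\lambda^{3/2}/\ell$. ∎

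Define $D[\omega]=2\ell^2\lambda\sum'\omega(X_t)d_t$ and $\log_+=\max(\log,0)$.

**Lemma 3.** *We have $\mathrm ED[1]\le C$ and $\Pr(h_\tau>\delta)\to0$. For deterministic $\gamma\ge h_*$,*
$$
{\textstyle\sum'}\omega(X_t)h_t1\{h_t>\gamma\}=\frac{\log_+(\delta/\gamma)}{\lambda}D[\omega]+o_p(1). \tag{S2}
$$

*Proof.* Let $f(y)=(\ell^2/|y|)1\{\gamma<\ell^2/|y|\le\delta\}$. This function is supported in $[-y_*,y_*]$, and $\int f=2\ell^2\log_+(\delta/\gamma)\le2\ell^2\lambda$. Put $U_t=f(G_{t+1})1_{\Omega_{t+1}}$. After a shift of index, $\sum'U_t$ and $\sum'h_t1\{h_t>\gamma\}$ differ by at most $\delta$.

When $h_t>h_*$, we have $|G_t|/\sigma_t\le C\lambda^{-2/3}$, so $k_t(0)=\mu\sigma_t\{1+o(1)\}$. Lemma 1(b) therefore gives $\mathrm E\sum'U_t\le C$. For $\gamma=h_*$, Lemma 2 gives $\mathrm E\sum'U_t\ge\{1-o(1)\}\mathrm ED[1]-o(1)$. Hence $\mathrm ED[1]\le C$.

Applying Lemma 2 again yields
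$$
\mathrm E{\textstyle\sum'}1\{|G_{t+1}|\le r,\ \Omega_{t+1}\}\le Cr/(\ell^2\lambda),\qquad r\le y_*. \tag{S3}
$$
Taking $r=\ell^2/\delta$ gives $\Pr(h_\tau>\delta)\le C/(\delta\lambda)+o(1)\to0$.

By Lemma 2, $\sum'\omega(X_t)\mathrm E_tU_t$ equals the right side of (S2). The martingale $\sum'\omega(X_t)(U_t-\mathrm E_tU_t)$ has variance at most $C\delta$. Replacing $\omega(X_t)$ by $\omega(X_{t+1})$ in $\sum'\omega(X_t)U_t$ costs at most $C\delta\lambda^{2/3}\sum'U_t=o_p(1)$. This proves (S2). ∎

Let $\bar X_u=X_t$ for $u\in[u_t,u_{t+1})$, and let $\hat X_u=x_0+\int_0^u\mathbf J(\bar X)dW$. Then $\hat X_{u_t}=X_t$.

**Lemma 4.** *Almost surely $\bar u<\infty$. In probability, $u_\tau\to\bar u$, and both $\bar X$ and $\hat X$ converge to $\mathcal X$ uniformly on $[0,u_\tau]$. Moreover, $\Pr(\mathcal E_\kappa,\tau<T)\to0$.*

*Proof.* Before $\zeta$, the drift of $g(\mathcal X)^2$ is at least $v^2-C|g|\ge c-Cg^2$. Since $g$ is bounded and $\Gamma(\bar u)\le1$, Itô's formula gives $\mathrm E\bar u\le C$.

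On $[0,\zeta]$ we have $v\ge3\kappa$ wherever $g=0$. By the occupation formula, the zeros of $g(\mathcal X)$ there form a Lebesgue-null set. Thus $\Gamma$ is strictly increasing on $[0,\zeta]$.

By Lemma 1(a), $\mathrm Eu_\tau\le C$ and $\mathrm E\int_0^{u_\tau}\|\hat X-\bar X\|^2du\le C\,\mathrm E\sum'h_t^4\le C\delta^2$. Doob's and Gronwall's inequalities give $\mathrm E\sup_{u\le U\wedge u_\tau}\|\hat X_u-\mathcal X_u\|^2\le C_U\delta^2$ for each fixed $U$. Tightness of $u_\tau$ and continuity of $\mathcal X$ give both uniform limits.

Together with Lemma 3, this shows that, with probability tending to one, either $\tau=T$ or $u_\tau\ge\zeta$. Also $u_\tau\le\zeta+\delta^2$, and
$$
\tau/T={\textstyle\sum'}G_t^2h_t^2=\Gamma(u_\tau\wedge\zeta)+o_p(1).
$$
Hence $\Gamma(u_\tau\wedge\zeta)\to\min\{1,\Gamma(\zeta)\}=\Gamma(\bar u)$, and so $u_\tau\to\bar u$. On $\mathcal E_\kappa$ we have $\bar u<\zeta$, which gives the last claim. ∎

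**Lemma 5.** *Let $\nu_T$ be deterministic probability measures whose supports shrink to $\{0\}$, and put $\bar k_t=\int k_t\,d\nu_T$. Then $\sum'\omega(X_t)\bar k_t\to L[\omega]$ in probability.*

*Proof.* Fix $U\in(0,\infty]$, and let $n=\tau\wedge\min\{t:u_t\ge U\}$. Define
$$
F(y)=\int|y-a|\,\nu_T(da),\qquad F'(y)=\int\operatorname{sgn}(y-a)\,\nu_T(da),
$$
and $\chi_t(\Delta)=F(G_t+\Delta)-F(G_t)-F'(G_t)\Delta$. Then
$$
\sum_{t<n}\chi_t(\Delta_t)=F(G_n)-F(G_0)-\int_0^{u_n}F'\{g(\bar X)\}\,dg(\hat X).
$$
Expand $dg(\hat X)$ by Itô's formula. The integrands are bounded. By Lemma 4 and the nullity of the zero set, they converge in measure to those of $\operatorname{sgn}g(\mathcal X)\,dg(\mathcal X)$. By Tanaka's formula, the right side converges in probability to $L_{U\wedge\bar u}$.

Now $\bar k_t=\mathrm E_t\chi_t(\sigma_t\xi_{t+1})$, and $\chi_t$ is 2-Lipschitz with $\chi_t(0)=0$. Fix $r\le\kappa$ and split the dates in two.

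- If $|G_t|>r$, then $0\le\chi_t(\Delta)\le Cr^{-3}\Delta^4$. These dates contribute at most $Cr^{-3}\delta^2$ in mean to either $\sum\chi_t(\Delta_t)$ or $\sum\bar k_t$.
- If $|G_t|\le r$, then (S1) bounds both $|\mathrm E_t\chi_t(\Delta_t)-\bar k_t|$ and $\mathrm E_t\chi_t(\Delta_t)^2$ by $Ch_t^2$. By Lemma 1(c), these bounds sum to at most $Cr$ in mean.

It follows that $\limsup\mathrm E|\sum_{t<n}\{\chi_t(\Delta_t)-\bar k_t\}|\le C\sqrt r$. Letting $r\downarrow0$ gives $\sum_{t<n}\bar k_t\to L_{U\wedge\bar u}$.

Thus the measure with mass $\bar k_t$ at $u_t$, for $t<\tau$, converges weakly in probability to $dL$ on $[0,\bar u]$. Integrate $\omega(\mathcal X_u)$ against it and apply Lemma 4. ∎

**Lemma 6.** *In probability, $\mu D[\omega]\to L[\omega/v]$. For deterministic $\gamma\ge h_*$,*
$$
{\textstyle\sum'}\omega(X_t)\mu\sigma_t1\{h_t>\gamma\}=\frac{\log_+(\delta/\gamma)}{\lambda}L[\omega]+o_p(1). \tag{S4}
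$$

*Proof.* Apply Lemma 5 with $\nu_T$ the point mass at zero, and split the dates in three.

- Dates with $h_t>h_*$ have $k_t(0)=\mu\sigma_t\{1+o(1)\}$. By (S2), they contribute $\mu D[\omega v]+o_p(1)$.
- Dates with $h_t\le h_*$ and $|G_t|\le\ell\lambda^{1/12}$ have $k_t(0)\le2\sigma_t^2d_t\le C\ell^2\lambda^{2/3}d_t$. They contribute $O_p(\lambda^{-1/3})$.
- The remaining dates have $k_t(0)\le C\ell\exp(-cG_t^4/\ell^4)$. With $r_j=2^j\lambda^{1/12}$, Lemma 1(d) bounds their mean contribution by $C\sum_{j\ge0}r_j^3\exp(-cr_j^4)\to0$.

Hence $\mu D[\omega v]\to L[\omega]$. Replacing $\omega$ by $\omega/v$ proves the first claim, and (S2) gives (S4). ∎

### S2 Proof of Theorem 1

**Part (a).** Let $\phi\ge0$ be a $C^1$ function with compact support in $\mathbb R\setminus\{0\}$ and $\int\phi=1$. Apply Lemma 5 with $\nu_T(da)=q\phi(qa)da$, for which
$$
\bar k_t=q\sigma_t^2\int\psi(z)\phi(qG_t+q\sigma_tz)\,dz .
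$$
The cutoffs $\gamma_1=1/(\lambda q)$ and $\gamma_2=\lambda/q$ exceed $h_*$, and both satisfy $\log_+(\delta/\gamma_i)/\lambda\to4\beta$.

If $h_t>\gamma_2$, then $|G_t|\le1/q$, so $|a-G_t|/\sigma_t\le C/\lambda$ on the support of $\nu_T$. Hence $\bar k_t=\mu\sigma_t\{1+o(1)\}$, and by (S4) these dates contribute $4\beta L[\omega]+o_p(1)$.

If $\gamma_1<h_t\le\gamma_2$, we use $\bar k_t\le\mu\sigma_t$. By (S4), these dates contribute $o_p(1)$.

If $h_t\le\gamma_1$, then $q\sigma_t\le C/\lambda$. The smoothness of $\phi$ and the Gaussian decay of $\psi$ give
$$
|\bar k_t-q\sigma_t^2\phi(qG_t)|\le\frac C\lambda\,\frac{q\sigma_t^2}{1+q^2G_t^2}\le\frac C\lambda\int\frac{k_t(a)\,q\,da}{1+q^2a^2}.
$$
By Lemma 1(b), these errors sum to $O_p(1/\lambda)$.

Every date with $\phi(qG_t)\ne0$ has $h_t\le C\ell^2q\le\gamma_1$. Since $q\sigma_t^2=(q^3/T)v_t^2/(qG_t)^2$, we conclude that
$$
\frac{q^3}T{\textstyle\sum'}\omega(X_t)v_t^2\frac{\phi(qG_t)}{(qG_t)^2}\to(1-4\beta)L[\omega].
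$$
By linearity and uniform approximation by sums of products, it follows that
$$
\frac{q^3}T{\textstyle\sum'}f(qG_t,\alpha_t)\to(1-4\beta)\,L\Big[v^{-2}\!\int y^2f(y,\alpha)\,dy\Big] \tag{S5}
$$
for every continuous $f$ with compact support in $(\mathbb R\setminus\{0\})\times[0,\infty)$.

We extend (S5) to $f(y,\alpha)=\Psi(|y|/\alpha)$. By Lemma 1(d), dates with $q|G_t|\le\epsilon$ contribute at most $C\epsilon^3$ in mean. Dates with $q|G_t|>1/\epsilon$ contribute at most $C\sum_{j\ge0}(2^j/\epsilon)^3\exp(-c4^j/\epsilon^2)$. Both bounds vanish as $\epsilon\downarrow0$. Finally,
$$
\int y^2\Psi(|y|/\alpha)\,dy=\tfrac23\alpha^3\mathrm E|\xi|^3=\tfrac43\mu\alpha^3 .
$$

The sum $\sum'\Psi(q|G_t|/\alpha_t)$ is the compensator of $\sum'1\{\sqrt T|R_{t+1}|>q\}$. Their difference has variance at most $CT/q^3=o(T^2/q^6)$. Lemma 4 completes the proof.

**Part (b).** For now assume only that $q\ge T^{1/4}\log^2T$, so that $\lambda/q\le y_*$. Define
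$$
I_t=1\{t<\tau,\ \Omega_{t+1},\ |G_{t+1}|\le\lambda/q,\ \sqrt T|R_{t+2}|>q\},\qquad\pi_t=\mathrm E_tI_t .
$$
Lemma 2 gives $\pi_t\le C\lambda^{3/2}/(q\ell)\to0$.

On $\Omega_{t+2}$, the inequality $\sqrt T|R_{t+2}|>q$ forces $|G_{t+1}|\le\lambda/q$. Also $\sqrt TR_1=O_p(1)$ and $\mathrm EI_{T-1}\to0$. Thus, on $\mathcal E_\kappa$, $n_T(q)=\sum'I_t$ with probability tending to one.

Given $\mathcal F_{t+1}$, the last inequality in $I_t$ has probability $\Psi(q|G_{t+1}|/\alpha_{t+1})$. On $\Omega_{t+1}$, $|\alpha_{t+1}-\alpha_t|\le C\delta\lambda^{2/3}\to0$. Moreover, uniformly for bounded $\alpha\ge0$,
$$
q\int_{|y|\le\lambda/q}\Psi(q|y|/\alpha)\,dy=2\mu\alpha+o(1).
$$
Monotonicity in $\alpha$ and Lemma 2 give $|q\pi_t-2\mu\alpha_td_t|\le o(1)d_t+C\rho_t$. By Lemmas 3 and 6,
$$
q\ell^2\lambda{\textstyle\sum'}\pi_t\to L[\alpha/v],\qquad q\ell^2\lambda\,\mathrm E{\textstyle\sum'}\pi_t\le C. \tag{S6}
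$$

Terms $I_t-\pi_t$ at least two dates apart are orthogonal. Hence $\mathrm E\{\sum'(I_t-\pi_t)\}^2\le3\mathrm E\sum'\pi_t$. Since $q\ell^2\lambda=q\log T/(4\sqrt T)\to0$, part (b) follows. ∎

### S3 Proof of Theorem 2

**Part (a).** Take $q=y\sqrt T/\log T$. By (S6), $\sum'\pi_t\to\Pi:=4L[\alpha/v]/y$.

Fix $m$, and multiply $I_t$ and $\pi_t$ by the $\mathcal F_t$-measurable factor $1\{\sum_{j\le t}\pi_j\le m\}$. This changes them with probability at most $C/m$. Afterwards, $\sum'\pi_t\to\Pi\wedge m$ and $\sum'(I_t+\pi_t)$ is bounded in $L^2$.

Define the bounded variables
$$
V=\prod_{t<T}\frac{1-I_t}{1-\pi_t},\qquad V_t=\frac{\prod_{j\le t-2}(1-I_j)}{\prod_{j\le t}(1-\pi_j)},
$$
and note that $V_t$ is $\mathcal F_t$-measurable. With $I_{-1}=0$, telescoping gives
$$
V=1-{\textstyle\sum'}(1-I_{t-1})V_t(I_t-\pi_t).
$$
Bound $I_{t-1}$ by the $\mathcal F_t$-measurable indicator of its first three requirements. Then (S3) gives
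$$
\mathrm E{\textstyle\sum'}I_{t-1}(I_t+\pi_t)\le\frac{C\lambda^{3/2}}{q\ell}\cdot\frac1{q\ell^2}\to0 .
$$
We may therefore drop the factor $1-I_{t-1}$.

Let $\Xi$ be a bounded functional of $W$. The martingale $\Xi_u=\mathrm E(\Xi\mid\mathcal F^W_u)$ is continuous and converges as $u\to\infty$, so its paths are uniformly continuous. Since $V_t(I_t-\pi_t)$ is $\mathcal F_{t+2}$-measurable and has mean zero given $\mathcal F_t$,
$$
\big|\mathrm E\{\Xi{\textstyle\sum'}V_t(I_t-\pi_t)\}\big|\le C_m\mathrm E\Big\{\max_{t<\tau}|\Xi_{u_{t+2}}-\Xi_{u_t}|\,{\textstyle\sum'}(I_t+\pi_t)\Big\}.
$$
By Lemma 3, $\max_{t<\tau}(u_{t+2}-u_t)\le2\delta^2$ with probability tending to one. The right side thus vanishes by the Cauchy–Schwarz inequality, and $\mathrm E(\Xi V)\to\mathrm E\,\Xi$.

Choose $\Xi=1_{\mathcal E_\kappa}\exp\{-(\Pi\wedge m)\}$. Then $\Xi V-1\{\mathcal E_\kappa,\sum'I_t=0\}$ is bounded and tends to zero in probability. Letting $m\to\infty$ proves (a).

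**Part (b).** We have $\|\mathbf S(X_t)^{-1}\|\le C/|G_t|$. By (S3), the probability that $\min_{t\le\tau}|G_t|\le\epsilon\ell^2\lambda$ is at most $C\epsilon+o(1)$. This gives the upper bound.

Conversely, let $m_T\to\infty$ with $m_T\le\lambda$. Count the $t<\tau$ for which $\Omega_{t+1}$ holds and $|G_{t+1}|\le m_T\ell^2\lambda$. By Lemmas 2 and 3, this count equals $m_T\{D[1]+o_p(1)\}+O_p(\sqrt{m_T})$. By Lemma 6 and Proposition 1(a), it diverges on $\mathcal H\cap\mathcal E_\kappa$.

At each such date with $t+1<\tau$, we have $v_{t+1}\ge\kappa$, and hence $\|\mathbf S(X_{t+1})^{-1}\|\ge c/|G_{t+1}|$. Since $m_T$ may diverge arbitrarily slowly, the lower bound follows. ∎

### S4 Proof of Theorem 3

Here $\mathcal I$ is integrated up to $\bar u$, which equals $u^*$ on $\mathcal E_\kappa$.

*Expansion.* Put
$$
\mathbf Q_t(\eta)=\{\mathbf P(\theta^0+\eta/\sqrt T,X_t)-\mathbf P(\theta^0,X_t)\}\mathbf J(X_t)/G_t .
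$$
Because $\mathbf P(\theta^0,\cdot)\mathbf J=g\mathbf I_N$, on $\{\tau=T\}$ the log-likelihood ratio at $\theta^0+\eta/\sqrt T$ is $\sum'f_t(\eta)$, where
$$
f_t=\log|\det(\mathbf I_N+\mathbf Q_t)|-e_{t+1}^\top\mathbf Q_te_{t+1}-\tfrac12\|\mathbf Q_te_{t+1}\|^2 .
$$
For bounded $\eta$, we have $\mathbf Q_t=O(h_t)$. Its derivatives of order $j\le3$ are $O(h_t^j)$, since $h_t\ge cT^{-1/2}$. The score is
$$
\partial_jf_t(0)=\operatorname{sgn}(G_t)\,h_t\{\operatorname{tr}\boldsymbol\Lambda_j(X_t)-e_{t+1}^\top\boldsymbol\Lambda_j(X_t)e_{t+1}\}.
$$
It has conditional mean zero. Its conditional covariance and $-\mathrm E_t\nabla^2f_t(0)$ both have entries $h_t^2\operatorname{tr}(\boldsymbol\Lambda_j\boldsymbol\Lambda_k+\boldsymbol\Lambda_j\boldsymbol\Lambda_k^\top)(X_t)$. By Lemma 4, these sum to $\mathcal I_{jk}+o_p(1)$.

The Hessian terms have conditional variance $O(h_t^4)$, and the third derivatives are $O\{h_t^3(1+\|e_{t+1}\|^2)\}$. With $\mathcal S_T=\sum'\nabla f_t(0)$, Lemma 1(a) gives
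$$
{\textstyle\sum'}f_t(\eta)=\eta^\top\mathcal S_T-\tfrac12\eta^\top\mathcal I\eta+o_p(1), \tag{S7}
$$
uniformly on bounded sets together with two derivatives.

*Limit of the score.* Fix $\eta$ and $U$, and put $m_t=\eta^\top\nabla f_t(0)$. Let $\mathcal M$ be the product of $e^{im_t}/\mathrm E_te^{im_t}$ over $t<\tau$ with $u_t<U$. It is the terminal value of a martingale bounded by $C_U$.

Consider $\Xi=\int\phi^\top dW$, where $\phi$ is bounded, continuous, adapted and zero after a fixed time. Each increment of the martingale is even in $e_{t+1}$, hence orthogonal to $\phi_{u_t}^\top(W_{u_{t+1}}-W_{u_t})$. Therefore
$$
|\mathrm E\{\Xi(\mathcal M-1)\}|^2\le C_U\,\mathrm E{\textstyle\sum'}\int_{u_t}^{u_{t+1}}\|\phi_u-\phi_{u_t}\|^2du\to0 .
$$
Such integrals and the constants span a dense subspace of $L^2$. Hence $\mathrm E(\Xi\mathcal M)\to\mathrm E\,\Xi$ for every square-integrable functional $\Xi$ of $W$.

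On $\{\bar u<U\}$, the product of the terms $\mathrm E_te^{im_t}$ tends to $\exp(-\eta^\top\mathcal I\eta/2)$. Letting $U\to\infty$ gives, for bounded $\Xi$,
$$
\mathrm E\{\Xi\exp(i\eta^\top\mathcal S_T)\}\to\mathrm E\{\Xi\exp(-\eta^\top\mathcal I\eta/2)\}.
$$
Thus $\mathcal S_T$ converges stably to a limit that is $\mathcal N(0,\mathcal I)$ given $W$.

*Positive definiteness.* With $\boldsymbol\Lambda_\eta=\sum_j\eta_j\boldsymbol\Lambda_j$,
$$
\eta^\top\mathcal I\eta=\tfrac12\int_0^{\bar u}\|\boldsymbol\Lambda_\eta+\boldsymbol\Lambda_\eta^\top\|_F^2\,du,\qquad\boldsymbol\Lambda_\eta+\boldsymbol\Lambda_\eta^\top=g\,\mathbf P^{-\top}\partial_\eta(\mathbf P^\top\mathbf P)\mathbf P^{-1}.
$$
Suppose that $\eta^\top\mathcal I\eta=0$. Then each entry $F$ of $\partial_\eta(\mathbf P^\top\mathbf P)$ vanishes along $\mathcal X$ on an initial interval where $\mathbf J$ is invertible. The quadratic variation of $F(\mathcal X)$ is zero there, so $\nabla F$ also vanishes along the path. By induction, all derivatives of $F$ vanish at $x_0$. The exceptional null set does not depend on $\eta$, because quadratic variation is bilinear. Analyticity and Condition 3 now force $\eta=0$.

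By (S7), there is a local maximizer with $\sqrt T(\hat\theta-\theta^0)=\mathcal I^{-1}\mathcal S_T+o_p(1)$ and $\hat{\mathcal I}\to\mathcal I$. Stable convergence completes the proof. ∎

### S5 Proofs of Propositions 1 and 2

*Proposition 1.* (a) Just after the first visit, $g(\mathcal X)$ has bounded drift and a diffusion coefficient bounded away from zero. By Girsanov's theorem, under an equivalent measure it is locally a time-changed Brownian motion started at zero. Its local time therefore increases immediately. The claim about $\mathcal C_3$ follows from the continuity of $\alpha$.

(b) We use the support theorem of Stroock and Varadhan (1972). With positive probability, $\mathcal X$ stays uniformly close on a bounded interval to any solution of $\dot x=\mathbf J(x)\phi_u+b_0(x)$. Here $\phi$ is a piecewise continuous control and $b_0$ is the bounded Stratonovich correction.

Since $\mathbf J$ is invertible on $\{g\ne0\}$, the control can move $x_0$ arbitrarily quickly, within its component, to a point near the regular boundary point. There we use $\phi=-\operatorname{sgn}g(x_0)\,m\,\mathbf J^\top\nabla g$ with $m$ large. Then $\operatorname{sgn}g(x_0)\,\dot g\le-mv^2+C$, so $g$ changes sign within a small ball on which $v>0$. Under the additional assumption, $\alpha>0$ on that ball as well.

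All this can be completed before $\Gamma$ reaches $1/2$. We then hold the path at a nonsingular point until $\Gamma$ exceeds $2$. Every sufficiently close path belongs to $\mathcal H$, and (a) applies.

(c) For small $\kappa$ we have $\zeta=\infty$, and Lemma 4 gives $u^*<\infty$. ∎

*Proposition 2.* We have $g=(1-z^\top b)\det\mathbf S_0$, which proves (a).

For (b), $\operatorname{adj}\mathbf S=(\det\mathbf S_0)\,bz^\top\mathbf S_0^{-1}$ on $\{g=0\}$. On that set, with $w$ selecting stock $i$,
$$
v=(\det\mathbf S_0)^2\|\boldsymbol\Phi^{1/2}\mathbf S_0^{-\top}z\|\sum_jb_j^2(1-z_j^2),\qquad\alpha=|b_i\det\mathbf S_0|\,\|\boldsymbol\Phi^{1/2}\mathbf S_0^{-\top}z\|.
$$
The functions $g$, $v$ and $\alpha$ extend continuously to $z\in[-1,1]^N$, jointly with the coefficients. Where $g=0$, we have $z\ne0$. The sum in $v$ is then positive, since otherwise a signed sum of the $b_j$ would equal one.

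Hence $|g|+v$ and $|g|+\alpha$ have positive minima on the cube. Also $g$ changes sign, because $\|b\|_1>1$. These three properties, and $g(x_0)\ne0$, are open conditions on the coefficients. Proposition 1 gives the result. ∎
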